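# What the Membership Derivative Adds to Fuzzy Control: A Sharp Quadratic Growth Law for Robustly Stabilizable TS Models with Lipschitz Memberships and Constant Input Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mozelli and Campos added to the Parallel Distributed Compensator (PDC) a term weighted by the time derivatives of the membership functions. This term lets the input grow quadratically with the state, whereas a PDC grows linearly. This note asks whether quadratic growth is ever needed, and whether it is always enough, for Takagi-Sugeno (TS) models with globally Lipschitz memberships and a constant input matrix. We give a third-order model that a two-rule derivative law stabilizes globally and exponentially, while every feedback of subquadratic growth, hence every PDC, leaves unbounded trajectories. Conversely, if any causal controller stabilizes a model of order $n$ globally and exponentially with a positive robustness margin, then so does a derivative law with $n$ rules and quadratic growth, whose memberships are generated from samples of the state. When there is only one unactuated state and it is the only premise, the memberships of the model itself suffice. If these are periodic, a convex hull test decides whether the derivative term can be dropped.

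## 1. Introduction

TS models (Takagi and Sugeno, 1985) describe a nonlinear plant by blending finitely many linear systems. The PDC blends linear gains in the same way (Wang et al., 1996). Much of the later work sought better certificates for this loop, such as fuzzy Lyapunov functions (Tanaka et al., 2003), line integrals (Rhee and Won, 2006) and local conditions (Lee et al., 2012).

Mozelli and Campos (2024) changed the controller instead. They added a second set of gains, weighted by the derivatives of the memberships, and obtained a larger estimate of the domain of attraction in an example. Gains that depend on a parameter rate also appear in gain scheduling (Apkarian and Adams, 1998).

A larger estimate does not show that the new law can stabilize more plants. If the memberships are known functions of the measured state, their derivatives tell the controller nothing new about the nominal model. Moreover, fuzzy controllers without derivatives are known to be universal for broad classes of plants (Buckley, 1993; Cao et al., 2001; Gao et al., 2012). Those results, however, rest on approximation over compact sets.

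On the whole state space there is a difference. Every PDC is linearly bounded, whatever its rules. The new term multiplies the state by a velocity, so it is quadratic. Since the plant is itself linearly bounded, two questions arise. *Is the faster growth ever needed? Is still faster growth ever needed?*

In this paper, we answer both questions for models with globally Lipschitz memberships and a constant input matrix.

- Quadratic growth can be necessary, even to keep trajectories bounded (Theorem 3.3).
- Quadratic growth is sufficient whenever global exponential stabilization with a positive margin is possible at all. It is supplied by a derivative law with sampled membership generation, with arbitrarily small loss of decay rate and margin (Theorem 3.5).
- With one unactuated state as the only premise, the original static law suffices, with explicit gains. For periodic memberships, either a constant gain also stabilizes with a margin or no PDC does (Theorems 3.1 and 3.2).

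Growth conditions are known to limit global output feedback (Mazenc et al., 1994), and lower bounds on feedback growth near the origin are given by Christopherson and Jafari (2026). The closest general existence result is due to Clarke et al. (1997), who obtain a sampled stabilizing feedback from asymptotic controllability, without a growth exponent. To our knowledge, neither the failure of all PDCs nor the matching quadratic bound has been established before.

Section 2 fixes the model and the control law. Section 3 contains the theorems and examples, and Section 4 concludes.

**Notation:** $|\cdot|$ is the Euclidean norm, $'$ denotes transposition, $\mathrm{co}$ is the convex hull, and $\Sigma_r$ is the unit simplex of $\mathbb R^r$. For matrices $G_j$ and any vector $v$, we write $G(v)=\sum_j v_jG_j$.

## 2. Preliminaries

Consider the TS model

$$\dot x=f(x)+Bu+\varepsilon|x|d,\qquad f(x)=A(h(x))x,\qquad B=\begin{bmatrix}0\\ I_m\end{bmatrix},\tag{2.1}$$

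where $x\in\mathbb R^n$, $1\le m<n$, and $h:\mathbb R^n\to\Sigma_r$ is globally Lipschitz. Any constant input matrix of rank $m$ takes this form after a linear change of coordinates. We split $x=(y,w)$ and $f=(f_1,f_2)$, with $w\in\mathbb R^m$, and call $y$ the unactuated state. The disturbance $d$ is measurable with $|d(t)|\le1$. It represents an error of norm at most $\varepsilon\ge 0$ in $A(h)$.

Since $A(h(x))$ is bounded and globally Lipschitz, there is $\beta>0$ such that

$$|f(x)|+\varepsilon|x|\le\beta|x|,\qquad |f(x)-f(\tilde x)|+\varepsilon|x-\tilde x|\le\beta(1+|x|)\,|x-\tilde x|.\tag{2.2}$$

**Definition 2.1.** A *strategy* maps disturbances $d$ to locally integrable inputs $u$, so that $u$ on $[0,t]$ depends only on $d$ on $[0,t]$. A *controller* assigns a strategy to each initial state. It has *decay rate* $\lambda>0$ and *margin* $\varepsilon$ if, for some $M\ge1$, all resulting solutions of (2.1) satisfy

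$$|x(t)|\le Me^{-\lambda t}|x(0)|.$$

It *stabilizes with a margin* if this holds for some $\lambda,\varepsilon>0$.

The definition covers static, dynamic and hybrid feedback with well-defined solutions. It places no bound on the input.

The law of Mozelli and Campos (2024), which we call the *derivative law*, is

$$u=K(g)x+L(\dot g)x,\tag{2.3}$$

where $g$ is the membership vector of the controller. They take $g=h$. Other functions $g(x)$ fit their setting by passing to the product rules $h_ig_j$.

For $L=0$ we recover the PDC, and $|u|\le\max_j\|K_j\|\,|x|$. For $L\ne0$ and $g=g(x)$, the input appears on both sides of (2.3). If $\nabla g$ is bounded and this algebraic loop has a uniformly bounded inverse, then $|u|\le C|x|(1+|x|)$.

All our designs avoid the loop. Given $\gamma>0$ and matrices $G_j\in\mathbb R^{m\times(n-m)}$, we take

$$K_j=\gamma\begin{bmatrix}G_j&-I\end{bmatrix},\qquad L_j=\begin{bmatrix}G_j&0\end{bmatrix}.\tag{2.4}$$

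Put $e=w-G(g)y$ and $\varphi=(\varphi_1,\varphi_2)=f(x)+\varepsilon|x|d$. Then $u=-\gamma e+G(\dot g)y$, and the closed loop is

$$\dot y=\varphi_1,\qquad \dot e=-\gamma e+\varphi_2-G(g)\varphi_1.\tag{2.5}$$

The derivative $\dot g$ has cancelled. This is the usual cancellation of backstepping (Krstić et al., 1995), as is the next lemma.

**Lemma 2.2.** *Let $g=g(y)$ be Lipschitz. Suppose there are a matrix $P>0$ and a constant $C$ such that*

$$2y'Pf_1(x)\le-|y|^2+C|y||e|\quad\text{for all }x.$$

*Then (2.3)–(2.4) stabilizes with a margin for every sufficiently large $\gamma$.*

*Proof.* In the coordinates $(y,e)$, the right side of (2.5) is locally Lipschitz. Since $G(g)$ is bounded, $|x|$ and $|(y,e)|$ are comparable. For $V=y'Py+|e|^2$ and $\varepsilon\le1$,

$$\dot V\le-|y|^2+C_1|y||e|-(2\gamma-C_1)|e|^2+C_1\varepsilon(|y|^2+|e|^2),$$

with $C_1$ independent of $\gamma$ and $\varepsilon$. The right side is negative definite for large $\gamma$ and small $\varepsilon$. ∎

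## 3. Main Results

We begin with a class in which both laws can be characterized exactly. We then show that a PDC may fail even to bound the state, and finally treat all models (2.1).

### 3.1. Models with One Unactuated State

In this subsection $y$ is scalar and $h=h(y)$. Write the first row of $A_i$ as $[a_i\ \ b_i]$, so that

$$f_1(x)=a(h)y+b(h)w.$$

Let $\mathcal H$ be the closure of $h(\mathbb R)$. By the Hautus test, the frozen pair $(A(h),B)$ is stabilizable exactly when $b(h)\neq0$ or $a(h)<0$.

**Theorem 3.1.** *Let $n-m=1$ and $h=h(y)$. The following are equivalent.*

1. *Some controller stabilizes (2.1) with a margin.*
2. *The pair $(A(h),B)$ is stabilizable for every $h\in\mathcal H$.*
3. *For some $\kappa,\gamma>0$, the law (2.3)–(2.4) with $g=h$ and $G_i=-\kappa b_i'$ stabilizes with a margin.*

*Proof.* Assume 1. Start at $(y_0,0)$ with $y_0\ne0$ and $d\equiv(\operatorname{sgn}y_0,0)$. Then $y$ is continuously differentiable and $|w|\le M|y_0|$. Whenever $y=y_0$,

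$$\tfrac{d}{dt}|y|\ge\big(a(h(y_0))+\varepsilon-M|b(h(y_0))|\big)|y_0|.$$

If the bracket were positive, $y$ could not cross $y_0$ towards the origin. Hence $a+\varepsilon\le M|b|$ on $\mathcal H$, which gives 2.

Assume 2. The relatively open sets $\{h\in\mathcal H:a-\kappa|b|^2<0\}$ increase with $\kappa$ and cover the compact set $\mathcal H$. Thus $a-\kappa|b|^2\le-\eta$ on $\mathcal H$ for some $\kappa,\eta>0$. Since $f_1=(a-\kappa|b|^2)y+be$, Lemma 2.2 applies with $P=1/(2\eta)$ and gives 3.

Finally, 3 implies 1. ∎

For periodic memberships, the condition for a PDC is obtained by replacing $\mathcal H$ with its convex hull.

**Theorem 3.2.** *Let $n-m=1$ and let $h=h(y)$ be periodic.*

*(a) If $(A(h),B)$ is stabilizable for every $h\in\mathrm{co}\,\mathcal H$, a constant gain $u=Kx$ stabilizes with a margin.*

*(b) Otherwise, for every controller that stabilizes with a margin there are $T,c>0$ such that, for all large $R$, the trajectory from $(R,0)$ with $d\equiv(1,0)$ satisfies*

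$$\int_0^T|u(t)|\,dt\ge cR^2.\tag{3.1}$$

*If some $h\in\mathrm{co}\,\mathcal H$ has $b(h)=0$ and $a(h)>0$, then (3.1) also holds for controllers with a positive decay rate and margin $\varepsilon=0$.*

*Proof.* (a) By compactness, $a-\rho|b|<0$ on $\mathrm{co}\,\mathcal H$ for some $\rho>0$. The minimax theorem gives one vector $\omega$ with $|\omega|\le\rho$ and $a+b\omega<0$ on all of $\mathrm{co}\,\mathcal H$. Apply Lemma 2.2 with the single rule $G_1=\omega$, for which $\dot g=0$.

(b) Let $\Pi$ be the period. There are finitely many points $\eta_j$ and convex weights $\alpha_j$ such that $a^j=a(h(\eta_j))$ and $b^j=b(h(\eta_j))$ satisfy

$$\sum_j\alpha_jb^j=0,\qquad \nu:=\varepsilon+\sum_j\alpha_ja^j>0.$$

This holds under either hypothesis on $\varepsilon$.

Take $T=\lambda^{-1}\ln(2M)$, so that $y(T)\le R/2$. For $\ell\in[R/2,R)$, let $t(\ell)\le T$ be the first time at which $y=\ell$. Then $\dot y(t(\ell))\le0$. With $\omega=w/y$, this implies

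$$a(h(\ell))+\varepsilon+b(h(\ell))\,\omega(t(\ell))\le0.\tag{3.2}$$

The interval $[R/2,R)$ contains $\lfloor R/(2\Pi)\rfloor$ disjoint half-open intervals of length $\Pi$. In one of them, choose $\ell_j\equiv\eta_j\pmod\Pi$ and put $t_j=t(\ell_j)$. Averaging (3.2) gives

$$\nu\le\sum_j\alpha_jb^j\big(\omega(t_1)-\omega(t_j)\big)\le\bar b\max_j|\omega(t_1)-\omega(t_j)|,$$

where $\bar b=1+\max_i|b_i|$. So each period costs $\omega$ a variation of at least $\nu/\bar b$. These variations occur on disjoint time intervals, because $t(\ell)$ is strictly decreasing.

On $[0,t(R/2)]$ we have $y\ge R/2$ and $|x|\le MR$. Hence $|\dot\omega|\le2|u|/R+C$, with $C$ independent of $R$. Therefore

$$\frac{\nu}{\bar b}\Big\lfloor\frac R{2\Pi}\Big\rfloor\le\frac2R\int_0^T|u|\,dt+CT,$$

which proves (3.1). ∎

Part (a) is in the spirit of the equivalence between scheduled and robust state feedback of Blanchini (2000).

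Part (b) excludes every PDC, with any number of rules and any memberships. It also excludes every dynamic controller that is linear in $x$ and in its own state, has bounded scheduled coefficients, and starts at rest. For all these controllers, Gronwall's inequality makes the integral in (3.1) of order $R$ at most.

#### 3.1.1. Example

Let $s=\sin y$ and consider

$$\dot y=(2s^2-1)y+sw,\qquad\dot w=u.$$

This is a three-rule model with

$$h=\tfrac14\big((1+s)^2,\ 2(1-s^2),\ (1-s)^2\big),\qquad (a_i,b_i)=(1,1),\ (-3,0),\ (1,-1).$$

Every frozen pair in $\mathcal H$ is stabilizable. However, the average of the values at $s=1$ and $s=-1$ has $a=1$ and $b=0$. By Theorem 3.2, no PDC stabilizes this model globally and exponentially.

The choice $\kappa=2$, $\gamma=3$ in Theorem 3.1 gives

$$K_1=[-6\ \ {-3}],\quad K_2=[0\ \ {-3}],\quad K_3=[6\ \ {-3}],\qquad L_1=-L_3=[-2\ \ 0],\quad L_2=0.$$

For $\varepsilon=0$ and $e=w+2sy$, the closed loop is

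$$\dot y=-y+se,\qquad \dot e=-3e+2s(-y+se).$$

The function $V=2y^2+e^2$ satisfies $\dot V=-4y^2-(6-4s^2)e^2\le-2V$ on the whole plane.

### 3.2. Loss of Boundedness

In Theorem 3.2, linear growth only rules out an exponential rate. With one more state, it can rule out boundedness. Consider

$$\dot x_1=x_2,\qquad\dot x_2=-x_1+(15q-2)x_2,\qquad\dot x_3=u,\tag{3.3}$$

where

$$q=\frac{(x_3-x_2\sin x_1)^2}{D},\qquad D=1+x_2^2+x_3^2.$$

The function $q$ takes values in $[0,2]$ and has a bounded gradient. Thus (3.3) is a model (2.1) with $y=(x_1,x_2)$ and two rules, $h_1=q/2$ and $h_2=1-q/2$.

**Theorem 3.3.** *(a) For large $\gamma$, the two-rule law (2.3)–(2.4) with*

$$g_{1,2}=\tfrac12(1\pm\sin x_1),\qquad G_{1,2}=[0\ \ {\pm1}]$$

*stabilizes (3.3) with a margin.*

*(b) Let $R_0>0$ and $R\ge19+\max\{R_0,4000\}$. Consider a solution of (3.3) from $(0,R,0)$ whose input satisfies $|u|\le|x|^2/210$ whenever $|x|\ge R_0$. Then $x_2(t)\ge Re^{t/4}-19$ for as long as the solution exists.*

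*Proof.* (a) Here $e=x_3-x_2\sin x_1$. From $|e|\le\sqrt{2D}$ and $|x_2|\le\sqrt D$ we get $|qx_2|\le\sqrt2|e|$. Hence $f_1=A_0y+O(|e|)$, where

$$A_0=\begin{bmatrix}0&1\\-1&-2\end{bmatrix}$$

is Hurwitz. Lemma 2.2 applies with $PA_0+A_0'P=-I$.

(b) We remove the oscillating part of $q$ with a corrector, as in averaging theory (Khalil, 2002). Write $q=\bar q+\partial_1\psi$, where

$$\bar q=\frac{x_3^2+x_2^2/2}{D},\qquad\psi=\frac{2x_2x_3\cos x_1-\frac14x_2^2\sin2x_1}{D}.$$

We have $|\psi|\le5/4$ and $|x_3\psi|\le17|x_2|/8$. Differentiation then gives

$$|x_2\,\partial_2\psi|\le4,\qquad|\partial_3\psi|\le7|x_2|/D.$$

The function $W=x_2-x_1-15\psi$ satisfies

$$\dot W=-x_1-3x_2+15\bar qx_2-15(\partial_2\psi)\dot x_2-15(\partial_3\psi)u.$$

Consider the region $\mathcal C=\{0\le x_1\le x_2,\ x_2\ge\max\{R_0,4000\}\}$. There $\bar q\ge2/5$, $|\dot x_2|\le29x_2$ and $|x|^2\le2D$. Consequently,

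$$\dot W\ge-4x_2+6x_2-1740-x_2\ge x_2/2\ge W/4.$$

Initially $W=R$ and $\dot x_1>0$. While the state is in $\mathcal C$, both $x_1$ and $W$ increase, and

$$x_2-x_1\ge R-75/4>\max\{R_0,4000\}.$$

The state therefore cannot leave $\mathcal C$. Thus $W\ge Re^{t/4}$, and $x_2\ge W-19$ completes the proof. ∎

Part (b) applies to every feedback with $u=o(|x|^2)$ at infinity. For a PDC whose gains have norm at most $k$, take $R_0=210k$. Its domain of attraction then misses a point of norm $19+\max\{210k,4000\}$, however the rules are chosen.

### 3.3. General Models

We now allow any $n$ and $m$, and memberships that depend on the whole state. The first step is a small rule base that can produce any prescribed value of $G(g)y$ in a ball. It uses the known transitivity of Hankel matrices (Davidson et al., 2008).

**Lemma 3.4.** *For every $\rho>0$ there are $G_1,\dots,G_n\in\mathbb R^{m\times(n-m)}$ such that, whenever $|v|\le\rho|y|$, some $g\in\Sigma_n$ satisfies $G(g)y=v$.*

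*Proof.* The Hankel matrices of this size form a space of dimension $n-1$. Suppose $v'Gy=0$ for all of them. Then the product of the two polynomials with coefficient vectors $v$ and $y$ is zero, so $v=0$ or $y=0$.

Hence $G\mapsto Gy$ is onto $\mathbb R^m$ for each $y\ne0$. By compactness of the unit sphere, $Gy=v$ has a Hankel solution of norm at most $C|v|/|y|$. Take for $G_j$ the vertices of a simplex in this space that contains the ball of radius $C\rho$. ∎

The memberships of the controller will be produced by a *sampled generator*. At each sampling instant it reads $x$ and $g$, and selects a target $g^*\in\Sigma_n$ and the next instant. It moves $g$ linearly to $g^*$ and then holds it. Thus $g$ is continuous and $\dot g$ is known, so no measured signal is differentiated.

**Theorem 3.5.** *Suppose that some controller for (2.1) has decay rate $\lambda>0$ and margin $\varepsilon>0$. Let $0<\lambda_0<\lambda$ and $0\le\varepsilon_0<\varepsilon$. Then there are a law (2.3)–(2.4) with $n$ rules and a sampled generator which, for every $g(0)$, have decay rate $\lambda_0$ and margin $\varepsilon_0$. For one constant $C$, all closed-loop trajectories satisfy, almost everywhere,*

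$$|\dot g|\le C(1+|x|),\qquad |u|\le C|x|(1+|x|).\tag{3.4}$$

*Along each trajectory the sampling intervals are bounded away from zero.*

The proof uses extremal aiming at a guide trajectory (Krasovskii and Subbotin, 1988; Clarke et al., 1997). What fixes the exponent is the choice of scales. At a large state of size $c$, it suffices to keep $y$ within a small *absolute* distance of the guide. This requires moving $w$ by order $c$ in a time of order $1/c$.

*Proof.* Let $M$ be as in Definition 2.1, and let $\beta$ satisfy (2.2) for $\varepsilon$. Take the $G_j$ of Lemma 3.4 with $\rho=8M$, and put

$$\Gamma=\max_j\|G_j\|,\qquad N=3\Gamma+5,\qquad\gamma=\lambda+2(1+\Gamma)\beta N.$$

Two parameters $\delta,\tau\in(0,1)$ are fixed in Step 4. We require from the outset that

$$\lambda\tau\le1/4,\qquad\beta N\tau\le1/(8M).$$

In Steps 1–4, $C$ denotes constants independent of $\delta$, $\tau$ and the state. The actual plant runs with $\varepsilon_0$ in place of $\varepsilon$.

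*Step 1: levels.* For $c>0$, let $\mathcal S_c$ be the set of initial states from which some strategy ensures $|x(t)|\le ce^{-\lambda t}$ for all $t$ and $d$, in (2.1) with margin $\varepsilon$. Then

$$\{|x|\le c/M\}\subset\mathcal S_c\subset\{|x|\le c\}.$$

Every trajectory $\hat x$ of such a strategy satisfies

$$\hat x(t)\in\mathcal S_{ce^{-\lambda t}}.\tag{3.5}$$

Indeed, fixing the disturbance on $[0,t]$ and shifting time gives a suitable strategy from $\hat x(t)$.

Put $\varrho(c)=c/(1+c)$. Call $c>0$ a *level* of $(y,e)$ if $|e|\le c$ and

$$|y-\hat y|\le\delta\varrho(c)\quad\text{for some }(\hat y,\hat w)\in\mathcal S_c.$$

Let $\Phi(y,e)$ be the infimum of the levels. A level satisfies $|y|\le2c$. Conversely, every positive $c\ge\max\{M|y|,|e|\}$ is a level, as the point $(y,0)$ shows. Therefore

$$\max\{|y|/2,|e|\}\le\Phi(y,e)\le\max\{M|y|,|e|\}.\tag{3.6}$$

*Step 2: the generator.* Shift a sampling instant to $t=0$, and let $(y_0,e_0)$ be the sample. If it is zero, hold $g$ forever, and the state stays at zero. Otherwise $\Phi(y_0,e_0)>0$. Choose a level $c$ so close to this infimum that

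$$ce^{-(\lambda-\lambda_0)\Delta}\le\Phi(y_0,e_0),\qquad\text{where }\Delta=\frac{\tau}{1+c}.\tag{3.7}$$

The next sample is taken at time $\Delta$. Write $\varrho=\varrho(c)$, so that $c\Delta=\tau\varrho$.

If $|y_0|\le c/(4M)$, hold $g$. Call this a *holding step*.

Otherwise, perform an *aiming step*. Choose $\hat x_0=(\hat y_0,\hat w_0)\in\mathcal S_c$ with $|y_0-\hat y_0|\le\delta\varrho$, and a unit vector $p$ with $y_0-\hat y_0=|y_0-\hat y_0|\,p$. Define

$$H(x)=p'f_1(x)+\varepsilon|x|.$$

Let $w^*$ minimize $H(y_0,w)$ over $|w|\le c$, with minimum value $H^*$. Since $|w^*-e_0|\le2c<8M|y_0|$, Lemma 3.4 gives $g^*\in\Sigma_n$ with

$$G(g^*)y_0+e_0=w^*.$$

Move $g$ linearly to $g^*$ during $[0,\delta\Delta]$, and hold it during $[\delta\Delta,\Delta]$.

*Step 3: bounds during one step.* As long as $|y|\le3c$ and $|e|\le2c$, we have $|x|\le Nc$ and $|\varphi|\le\beta Nc$. By (2.5),

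$$|y(t)-y_0|\le\beta N\tau\varrho\le\frac c{8M},\qquad\frac d{dt}|e|\le-\gamma|e|+(1+\Gamma)\beta Nc.\tag{3.8}$$

On $[0,\Delta]$, the choice of $\gamma$ gives $(\gamma-\lambda)e^{-\lambda t}\ge(1+\Gamma)\beta N$. Comparison then yields $|e(t)|\le ce^{-\lambda t}$.

The two provisional bounds are never reached, so these estimates hold on all of $[0,\Delta]$. They also give $|\dot e|\le Cc$.

*Step 4: $c^+=ce^{-\lambda\Delta}$ is a level at time $\Delta$.* We already know that $|e(\Delta)|\le c^+$. In a holding step, $M|y(\Delta)|\le3c/8\le c^+$, which proves the claim.

In an aiming step, let the guide $\hat x=(\hat y,\hat w)$ start at $\hat x_0$ and follow its strategy with margin $\varepsilon$ against the constant disturbance $(p,0)$. Then

$$|\hat x|\le c,\qquad|\dot{\hat y}|\le\beta c,\qquad p'\dot{\hat y}=H(\hat x).$$

By (2.2),

$$|H(x)-H(\tilde x)|\le\beta N\,\frac c\varrho\,|x-\tilde x|\qquad\text{whenever }|x|\le Nc.\tag{3.9}$$

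We have $|\hat y(t)-y_0|\le(\delta+\beta\tau)\varrho$. Comparing $\hat x(t)$ with $(y_0,\hat w(t))$ in (3.9) gives

$$p'\dot{\hat y}\ge H^*-C(\delta+\tau)c\qquad\text{on }[0,\Delta].\tag{3.10}$$

For the actual plant, on $[\delta\Delta,\Delta]$,

$$w(t)-w^*=G(g^*)(y(t)-y_0)+e(t)-e_0.$$

So $|x(t)-(y_0,w^*)|\le C\tau\varrho$ there. Moreover, (3.8) gives $|x(t)|\ge c/(8M)$ throughout an aiming step. With $\sigma=(\varepsilon-\varepsilon_0)/(8M)$, it follows that

$$p'\dot y\le H(x)-(\varepsilon-\varepsilon_0)|x|\le H^*+C\tau c-\sigma c\qquad\text{on }[\delta\Delta,\Delta].\tag{3.11}$$

Let $z=y-\hat y$. On the whole step, $|\dot z|\le Cc$. Use this bound on $[0,\delta\Delta]$, and (3.10)–(3.11) afterwards. We obtain a constant $C_*$, independent of $\delta$, $\tau$ and the state, such that

$$|z(\Delta)-z(0)|\le C_*\tau\varrho,\qquad p'\big(z(\Delta)-z(0)\big)\le\big(-\sigma+C_*(\delta+\tau)\big)\tau\varrho.$$

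Now fix $\delta$, and then $\tau$, so small that

$$C_*\delta\le\frac\sigma4,\qquad8\lambda\delta\le\sigma,\qquad C_*\tau\le\frac{\min\{\sigma,\delta\}}4,\qquad C_*^2\tau\le\frac{\sigma\delta}4.$$

If $|z(0)|\le\delta\varrho/2$, then $|z(\Delta)|\le3\delta\varrho/4\le e^{-\lambda\tau}\delta\varrho$. Otherwise, using $z(0)=|z(0)|p$,

$$|z(\Delta)|^2\le\Big(\delta^2-\frac{\sigma\delta\tau}2+C_*^2\tau^2\Big)\varrho^2\le(1-2\lambda\tau)\delta^2\varrho^2.$$

In both cases $|z(\Delta)|\le e^{-\lambda\tau}\delta\varrho\le\delta\varrho(c^+)$. By (3.5), $\hat x(\Delta)\in\mathcal S_{c^+}$. This proves the claim.

*Step 5: conclusion.* Let $\Phi_k$ and $c_k$ be the values at the sampling instant $t_k$. Step 4 and (3.7) give

$$\Phi_k\le e^{-\lambda_0t_k}\Phi_0,\qquad c_k\le2\Phi_k.$$

Every sampling interval is therefore at least $\tau/(1+2\Phi_0)$. By Step 3 and (3.6), for $t\in[t_k,t_{k+1}]$,

$$|x(t)|\le Nc_k\le4N(M+1+\Gamma)e^{-\lambda_0t}|x(0)|.$$

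Finally, $\dot g\neq0$ only in aiming steps. There $|\dot g|\le\sqrt2(1+c_k)/(\delta\tau)$ and $c_k\le8M|x(t)|$. This is the first bound in (3.4). The second follows from $u=-\gamma e+G(\dot g)y$. ∎

**Remark 3.6.** By Theorem 3.3, the second bound in (3.4) cannot be improved to $o(|x|^2)$ at infinity. The gains (2.4) are simple to construct. The generator, however, uses the sets $\mathcal S_c$, so Theorem 3.5 is an existence result and not a numerical design method.

#### 3.3.1. Examples

The two examples below explain the use of a generator and of a constant input matrix in Theorem 3.5.

*A continuous static law may not exist.* The obstruction is of the kind found by Sontag and Sussmann (1980). In the plane, let

$$\Lambda=\{|y|\ge4,\ w=0\}\cup\{|y|\le4,\ w=y\},\qquad\phi(x)=\min\{\operatorname{dist}(x,\Lambda)-1,\,1\}.$$

Then $\dot y=\phi(x)y$, $\dot w=u$ is a two-rule model with Lipschitz memberships.

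This model is stabilizable with margin $1/4$. A strategy can cancel the disturbance in $\dot w$, and so can prescribe $w$. It first brings $w$ linearly to zero in unit time, and keeps it there while $|y|>4$. It then raises the ratio $w/y$ from $0$ to $1$ in a fixed time, short enough that $|y|\le4.2$. From then on it keeps $w=y$, so that $\phi\le-0.7$. The two transitions have bounded duration and enlarge $|x|$ by a bounded factor. In the other phases $|x|$ decays exponentially.

Now take $d=0$. The points at distance one from the half-line $\{y\ge4,\ w=0\}$ form a connected curve on which $\dot y=0$. A continuous globally stabilizing feedback cannot vanish on this curve, so it has a constant sign there. If the sign is positive, solutions cannot leave $\{y>6,\ w>1\}$. If it is negative, they cannot leave $\{y>6,\ w<-1\}$. Either case is a contradiction. In particular, no law (2.3) with continuously differentiable $g(x)$ and an invertible algebraic loop stabilizes this model globally.

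*With a varying input matrix there is no polynomial bound.* Let $\xi=(x_1,x_2)$, let $J$ be the rotation by a right angle, and consider

$$\dot\xi=-\xi+\frac{J\xi}{\sqrt{1+|\xi|^2}}\,u,\qquad\dot x_3=x_3+e^{-|\xi|^2}u.$$

The input vector is bounded, globally Lipschitz and bounded away from zero. So this is a TS model with Lipschitz memberships. The feedback $u=-2e^{|\xi|^2}x_3$ gives $\frac d{dt}|x|^2=-2|x|^2$, and hence stabilizes with any margin $\varepsilon<1$.

For $d=0$, however, every input gives $|\xi(t)|=Re^{-t}$ from $x(0)=(R,0,R)$. An exponentially stabilizing controller must achieve $|x_3(T)|\le R$ at $T=\lambda^{-1}\ln(2M)$. Variation of constants then yields

$$\int_0^T|u|\,dt\ge(1-e^{-T})\,R\exp\big(R^2e^{-2T}\big).$$

## 4. Conclusions and Future Works

For TS models with globally Lipschitz memberships and a constant input matrix, two is the exact worst-case growth exponent of the input needed for global exponential stabilization with a margin. The PDC has exponent one and can fail, whatever its rule base. The derivative law has exponent two, and with sampled membership generation it covers every model in this class that can be stabilized with a margin.

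We have not determined whether the quadratic bound survives when the margin is zero. Other open problems are to characterize, for several unactuated states, the models for which static memberships suffice, and to replace the sets $\mathcal S_c$ by computable conditions.
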